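# The number of lists of *k*-best solutions needed to evaluate accuracy and stability in the oracle model

Claude

*Autonomous unpublished manuscript*

**Abstract:** The accuracy and stability functions of an optimal solution, and the corresponding radii, can be bounded using one list of $k$-best solutions. We ask how many lists, generated for adaptively chosen weights, are needed to find either radius, or one value of either function, exactly. The feasible set is accessible only through these lists.

Suppose that all $n$ weights may vary, that they lie in $[1,2]$, that the argument of the function is at most $1/2$, and that the data have $n$-bit precision. We prove that randomized methods need $\Theta(\min\{n/\log n,\ (n/\log k)^2\})$ lists in the worst case, for $2\le k\le 2^n$. Thus lists of length up to $2^{\sqrt{n\log n}}$ save only a constant factor over single optimal solutions, and beyond this length the saving is quadratic in $\log k$. Deterministic methods need $\Theta(n/\log n)$ lists for all $k\le 2^{n/6}$.

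**Keywords:** sensitivity analysis, $k$-best solutions, accuracy function, stability radius, oracle complexity, lower bounds.

## 1. Introduction

Consider a set $E$ of $n$ elements and a family $\mathcal F\subseteq 2^E$ of *feasible solutions*. For $c\in\mathbf R^n$ and $S\subseteq E$ put $w(c,S)=\sum_{e\in S}c(e)$. A positive vector $c^o$ of original weights is given, together with a solution $F^o$ minimizing $w(c^o,F)$ over $\mathcal F$. We write $w(S)=w(c^o,S)$ and $W=w(F^o)$, and we denote symmetric difference by $\otimes$.

Suppose that the weights in $X\subseteq E$ may vary. The *accuracy function* $a(F^o,X,\delta)$ is the largest relative error of $F^o$ under relative perturbations of size at most $\delta<1$. The *stability function* $s(F^o,X,\varrho)$ is its counterpart for absolute perturbations of size at most $\varrho<\varrho(X)=\min_{e\in X}c^o(e)$. The *radii* $r^a(F^o,X)$ and $r^s(F^o,X)$ are the suprema of the arguments at which these functions vanish. By Theorems 1 and 2 of Libura (2000),

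$$a(F^o,X,\delta)=\max_{F\in\mathcal F}\frac{W-w(F)+\delta\, w((F\otimes F^o)\cap X)}{w(F)-\delta\, w(F\cap X)},\tag{1}$$

$$s(F^o,X,\varrho)=\max_{F\in\mathcal F}\frac{W-w(F)+\varrho\,|(F\otimes F^o)\cap X|}{w(F)-\varrho\,|F\cap X|},\tag{2}$$

and, with $F$ ranging over $\mathcal F\setminus\{F^o\}$,

$$r^a(F^o,E)=\min\Big\{1,\min_F\frac{w(F)-W}{w(F\otimes F^o)}\Big\},\quad r^s(F^o,E)=\min\Big\{\varrho(E),\min_F\frac{w(F)-W}{|F\otimes F^o|}\Big\}.\tag{3}$$

The same paper bounds all four quantities using the $k$-best solutions for $c^o$, and reports experimental evidence that increasing $k$ soon stops paying off. Such a method might be strengthened by generating further lists for other weights. This leads to the following question:

*How much can be gained from $k$-best solutions when the weights used to generate them may be chosen freely?*

A *method* is given $E$, $X$, $c^o$, $F^o$ and, for a function, its argument. It learns about $\mathcal F$ only through *calls*. In a call it submits any $c\in\mathbf R^n$ and receives $k$ feasible solutions with the smallest weights $w(c,F)$, or all of $\mathcal F$ if $|\mathcal F|<k$. Ties may be broken arbitrarily. Each vector may depend on earlier answers, and only calls are counted.

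An instance is *standard* if $X=E$, the original weights lie in $[1,2]$, the argument is at most $1/2$, and these numbers are fractions with a common denominator at most $2^n$. We show that on standard instances, for each of the four quantities, the optimal number of calls of a randomized method has the order

$$N(n,k)=\min\Big\{\frac n{\ln n},\ \Big(\frac n{\ln k}\Big)^2\Big\},\qquad 2\le k\le 2^n.\tag{4}$$

For deterministic methods it has the order $n/\ln n$ whenever $k\le2^{n/6}$.

A single list is used for sensitivity analysis in Piper and Zoltners (1976), Libura et al. (1998) and Libura (1999, 2000). Repeated optimization, which is the case $k=1$, is used for the radii in Chakravarti and Wagelmans (1998) and for the relative error in Averbakh (2005). All four quantities lead to ratio problems, for which the method of Dinkelbach (1967) has been analysed in Matsui et al. (1992), Radzik (1998) and Dadush et al. (2023). The upper bound $O(n/\log n)$ follows from Radzik's analysis and is not new. Lower bounds for methods that solve only the parametric subproblems appear in the preprint arXiv:2612.46638. We know of no earlier result determining the dependence on $k$, which is the subject of this paper.

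Section 2 gives a method making $O((n/\ln k)^2)$ calls. Section 3 constructs instances showing that (4) cannot be improved.

## 2. Computing the functions and radii from several lists

A function of $F$ is *affine* if it has the form $\mathrm{const}+w(c,F)$. One call returns $k$ best solutions for maximizing or minimizing any affine function. Let affine functions $A,B$ and a number $t_0$ satisfy

$$|F\otimes F^o|\le B(F)\le 3n\quad(F\subseteq E),\qquad A(F^o)=t_0B(F^o).\tag{5}$$

If $B(F)>0$, we call $A(F)/B(F)$ the *ratio* of $F$. Let $r$ be the minimum of $t_0$ and the ratios of feasible solutions. Each of the following quantities reduces to such an $r$:

- (i) $r^s(F^o,E)$, for arbitrary weights;
- (ii) $r^a(F^o,E)$, for weights in $[1,2]$;
- (iii) $a(F^o,X,\delta)$, for arbitrary weights, arbitrary $X$ and $\delta\le1/2$;
- (iv) $s(F^o,X,\varrho)$, for arbitrary weights, arbitrary $X$ and $\varrho\le\varrho(X)/2$.

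For (i) and (ii) this is (3). For (iii) let $A(F)$ be the denominator in (1). The sum of the numerator and the denominator is

$$C(F)=W+\delta\big(w(F^o\cap X)-2w(F\cap F^o\cap X)\big)\in[W/2,\,3W/2].$$

With $B=2nC/W$ and $t_0=W/(2n)$, condition (5) holds and $1+a(F^o,X,\delta)=t_0/r$. Case (iv) is the same, with $\varrho|\cdot|$ in place of $\delta w(\cdot)$.

**Theorem 1** *For $2\le k\le2^n$, each of the quantities (i)–(iv) can be computed by a randomized method which is always correct and makes $O((n/\ln k)^2)$ calls in expectation.*

We first show that after a random perturbation a list covers a wide range of objective values. This is a relative of the isolation lemma and its extensions (see Mulmuley et al., 1987, Beier and Vöcking, 2006, Röglin and Teng, 2009). A bound of the same form for random knapsack constraints appears in Borst et al. (2023). Put $H(x)=-x\ln x-(1-x)\ln(1-x)$ and

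$$\Delta=\frac{(\ln k)^2}{144\,n}.$$

**Lemma 1** *Let $f:\mathcal F\to\mathbf R$, let $g$ be uniform on $[0,1]^n$, and put $f_g(F)=f(F)+w(g,F\otimes F^o)$. With probability at least $3/4$, at most $k$ solutions satisfy $f_g(F)\ge\max f_g-\Delta$.*

**Proof.** For $T>0$ let $Z(T)=\sum_F\exp((f_g(F)-\max f_g)/T)$. The function $T\ln Z(T)$ tends to $0$ as $T\to0$. Its derivative is the entropy of the distribution on $\mathcal F$ proportional to $\exp(f_g/T)$. This entropy is at most $\sum_eH(x_e)$, where $x_e$ is the probability that $e\in F\otimes F^o$.

Fix all entries of $g$ except $g(e)$. Then $x_e$ is identically $0$, identically $1$, or satisfies $dx_e/dg(e)=x_e(1-x_e)/T$. Hence

$$\mathbf E\,H(x_e)\le T\int_0^1\frac{H(x)}{x(1-x)}\,dx=\frac{\pi^2T}3 .$$

Integration in $T$ gives $\mathbf E\ln Z(T)\le\pi^2nT/6$.

The number $n_\Delta\ge1$ of solutions in question is at most $e^{\Delta/T}Z(T)$. Taking $T=\sqrt{\Delta/n}$, we get $\mathbf E\ln n_\Delta\le3\sqrt{n\Delta}=(\ln k)/4$. Markov's inequality completes the proof. ■

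**Proof of Theorem 1.** A *test* at $t\le t_0$ is a call maximizing $tB-A$. The maximum is positive exactly when $r<t$.

The method maintains a nonincreasing bound $t\ge r$. It first makes a call minimizing $|F\otimes F^o|$ and sets $t$ to the minimum of $t_0$ and the listed ratios. It then repeats the following round, in which Step 2 is the look-ahead step of Dadush et al. (2023).

1. Test at $t$. If the maximum is not positive, return $t$. Otherwise let $F$ be a maximizer and write its ratio as $t-d$.
2. Test at $t-2d$. If $r<t-2d$, replace $t$ by $t-2d$ and end the round.
3. Now $r\in[t-2d,t-d]$. Bisect this interval twice, and replace $t$ by the right end of the resulting interval of length $d/4$. Put $\sigma=4/d$. Draw $U\in[1,2]$ and $g\in[0,1]^n$ uniformly and independently, and make a call maximizing
$$(\sigma t+U)B(F)-\sigma A(F)+w(g,F\otimes F^o).\tag{6}$$
Replace $t$ by the minimum of $t$ and the listed ratios.

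The returned value is $r$, and a round uses at most five calls. It remains to count the rounds.

*Rounds ending in Step 2.* A solution $F$ with ratio below $t$ was not on the first list. So $j=|F\otimes F^o|$ satisfies

$$k<\sum_{i\le j}\binom ni\le(en/j)^j\le e^{2\sqrt{nj}},$$

and therefore $B(F)>(\ln k)^2/(4n)$. Now let $F,t,d$ be as in Step 1. Every $F'$ with ratio below $t-2d$ satisfies

$$2dB(F')<tB(F')-A(F')\le dB(F).$$

Thus after a round ending in Step 2, all later maximizers with positive value have $B$ less than $B(F)/2$. There are at most $1+\log_2(12n^2/(\ln k)^2)$ such rounds.

*Rounds reaching Step 3.* If there is such a round, then $r$ is the ratio of a feasible solution. Put $u=A-rB$, which is nonnegative on $\mathcal F$. For $\lambda\in[1,3]$, $g\in[0,1]^n$ and $\sigma>0$ define

$$V(\sigma)=\max_{F\in\mathcal F}\big\{\lambda B(F)+w(g,F\otimes F^o)-\sigma u(F)\big\},\qquad\Psi(\sigma)=\int_1^3\mathbf E_gV(\sigma)\,d\lambda .$$

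By (5), $0<V(\sigma)\le10n$. Both $V$ and $\Psi$ are continuous and nonincreasing in $\sigma$. While $t>r$, the potential $\Phi=\Psi(4/(t-r))$ therefore lies in $[0,20n]$ and never increases.

At the beginning of a round $t-r\ge d$, so $\Phi\ge\Psi(\sigma)$ for $\sigma=4/d$. The objective (6) is the one defining $V(\sigma)$, with $\lambda=\sigma(t-r)+U$ for the updated $t$. This $\lambda$ is uniform on a unit subinterval of $[1,3]$.

Choose $\sigma'\ge\sigma$ with $\Psi(\sigma')=\Psi(\sigma)-\Delta/4$. If there is none, choose $\sigma'\ge\sigma$ so large that no ratio lies in $(r,r+4/\sigma']$. In both cases $V(\sigma)-V(\sigma')$ is nonnegative with expectation at most $\Delta/4$. So it is at most $\Delta$ with probability at least $3/4$.

Let $F'$ attain $V(\sigma')$. Its value in (6) is at least $V(\sigma')$. By Lemma 1, $F'$ is therefore listed with probability at least $1/2$. Moreover, $V(\sigma')>0$ and (5) give $B(F')>0$ and

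$$\sigma'u(F')\le\lambda B(F')+|F'\otimes F^o|\le4B(F').$$

Hence the ratio of $F'$ is at most $r+4/\sigma'$.

Whatever the history, with probability at least $1/2$ the round thus reaches $t=r$ or lowers $\Phi$ by at least $\Delta/4$. The expected number of these rounds is at most $2(80n/\Delta+1)=O((n/\ln k)^2)$. ■

For completeness we recall the known bound for $k=1$ (see Radzik, 1998).

**Proposition 1** *On standard instances, each of the four quantities can be computed deterministically with $O(n/\ln n)$ calls, even for $k=1$.*

**Proof.** Test at $t_i$, starting from $t_0$, and obtain a maximizer $F_i$ with value $f_i$. Stop if $f_i\le0$, and otherwise let $t_{i+1}$ be the ratio of $F_i$.

Suppose that $f_0,\dots,f_j>0$, and put $B_i=B(F_i)\in[1,3n]$. Optimality of $F_i$ gives $f_i\ge f_{i+1}+f_iB_{i+1}/B_i$, so $f_{i+1}/f_i\le\ln(B_i/B_{i+1})$. The inequality of arithmetic and geometric means yields $f_j/f_0\le(\ln(3n)/j)^j$. On a standard instance $f_j/f_0\ge2^{-O(n)}$, so $j=O(n/\ln n)$. ■

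## 3. Lower bounds for the number of lists

In this section the *target* is any one of

$$r^a(F^o,E),\qquad r^s(F^o,E),\qquad a(F^o,E,1/5),\qquad s(F^o,E,1/4).$$

The following theorems hold with an absolute constant $\gamma_0>0$, even when ties are broken by a fixed lexicographic rule.

**Theorem 2** *Let $2\le k\le2^n$ and let $q$ be an integer with $2\le q\le\gamma_0N(n,k)$. For every randomized method making fewer than $q$ calls, there is a standard instance on which its output is within $n^{-3q}$ of the target with probability less than $1/3$.*

**Theorem 3** *Let $k\le2^{n/6}$ and let $q$ be an integer with $2\le q\le\gamma_0n/\ln n$. Every deterministic method making fewer than $q$ calls has error greater than $n^{-3q}$ on some standard instance.*

The feasible set will have $q$ levels, the last of which determines the target. For any fixed weights, level $i$ will very probably fill the list before any later level can enter it. Revealing one level at a time is a familiar device in convex optimization (see Nemirovski, 1994). Here it has to work for subsets, arbitrary weights and very long lists.

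Each solution has two parts. The first encodes the target, and the second produces many solutions of nearly equal weight.

Put $m=4\lfloor n/20\rfloor$ and $M=m^{3q}$. We use small absolute constants $\kappa$ and $\varepsilon\le1/100$, fixed in this order in Lemma 3, and we put $R=(2\pi/\kappa)\ln m$. The constant $\gamma_0$ is chosen last. Taking it small makes $m$ as large, and $(q\ln m)/m$ as small, as we need. In particular,

$$m^6\le M\le e^{\varepsilon m}.$$

### 3.1. Slices of the cube

Write $\|z\|$ for the distance from a real number $z$ to $2\pi\mathbf Z$, and $\mathbf 1$ for the all-ones vector. Let $\gamma=\kappa/40$ and $\Omega=[-\kappa,\kappa]\times[-\kappa/M,\kappa/M]$.

**Lemma 2** *There is $\alpha\in\{-M,\dots,M\}^m$ such that:*

*(a) at least $m/5$ entries are at least $M/2$, at least $m/5$ are at most $-M/2$, and $|\alpha\cdot\mathbf 1|\le Mm^{2/3}$;*

*(b) for every $\xi\in[-\pi,\pi]^2\setminus\Omega$, at least $m/3$ indices $j$ satisfy $\|\xi_1+\xi_2\alpha_j\|\ge\gamma$.*

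**Proof.** Choose the entries uniformly and independently. By Chebyshev's inequality, (a) holds with probability $1-o(1)$.

Fix $\xi\in[-\pi,\pi]^2\setminus\Omega$, and call an integer $z\in[-M,M]$ *close* if $\|\xi_1+\xi_2z\|<2\gamma$. If $|\xi_2|\le\kappa/(2M)$, then $|\xi_1|>\kappa$ and no integer is close. Otherwise $\ell=\lceil4\gamma/|\xi_2|\rceil$ satisfies $\ell\le1+M/5$ and $4\gamma\le\ell|\xi_2|\le\pi$. Then $z$ and $z+\ell$ cannot both be close, so at most $(2M+1+\ell)/2\le0.56(2M+1)$ integers are close. By Hoeffding's inequality, more than $2m/3$ entries of $\alpha$ are close with probability at most $e^{-m/50}$.

Divide $[-\pi,\pi]^2$ into $O(M)$ rectangles with sides at most $\gamma/2$ and $\gamma/(2M)$. Within a rectangle, each $\xi_1+\xi_2\alpha_j$ varies by at most $\gamma$. Choose one point outside $\Omega$ in every rectangle that has one. A union bound over these points gives (b) with probability $1-o(1)$. ■

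Fix such an $\alpha$. For every set $J$ of at least $0.9m$ indices there are vectors $u,v$ supported on $J$ with

$$\mathbf 1\cdot u=\alpha\cdot v=1,\quad\alpha\cdot u=\mathbf 1\cdot v=0,\quad|u_j|\le\frac{10}m,\quad|v_j|\le\frac{10}{mM}.\tag{7}$$

Indeed, take the uniform probability vectors on $\{j\in J:\alpha_j\ge M/2\}$ and on $\{j\in J:\alpha_j\le-M/2\}$. Both sets have at least $m/10$ elements. A convex combination of the two vectors gives $u$, and a multiple of their difference gives $v$.

Define

$$\Pi(\beta,t)=\{x\in[0,1]^m:\mathbf 1\cdot x=\beta,\ \alpha\cdot x=t\},\qquad S(\beta,t)=\Pi(\beta,t)\cap\{0,1\}^m.$$

A pair of integers $(\beta,t)$ is *admissible* if $|\beta-m/2|\le m/\ln m$ and $|t|\le M$. For a vector $x$ put $H(x)=\sum_jH(x_j)$, and let

$$h_-=m(\ln2-1/400),\qquad h_+=m(\ln2-1/800).$$

For an admissible pair, the point $\frac12\mathbf 1+(\beta-\frac m2)u+(t-\frac12\alpha\cdot\mathbf 1)v$ belongs to $\Pi(\beta,t)$. All its coordinates are $1/2+o(1)$, so its entropy exceeds $h_+$.

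Call a coordinate *central* if $x_j\in[1/3,2/3]$. Since $\ln2-H(1/3)>1/20$, a vector with $H(x)\ge h_-$ has at most $m/20$ noncentral coordinates.

The next two lemmas count points by the maximum entropy approach of Barvinok and Hartigan (2010). We need estimates within polynomial factors, uniformly in the objective.

**Lemma 3** *Let $(\beta,t)$ be admissible, $x\in\Pi(\beta,t)\cap(0,1)^m$ and $H(x)\ge h_-$. Put $\theta_j=\ln((1-x_j)/x_j)$. If $p\in\{0,1\}^m$ has independent coordinates with means $x_j$, then*

$$\Pr[p\in S(\beta,t)]\le\frac1M,\qquad\Pr\big[p\in S(\beta,t),\ |\theta\cdot(p-x)|\le R\big]\ge\frac1{Mm^3}.$$

**Proof.** For $\xi\in[-\pi,\pi]^2$ and $|\zeta|\le\pi/R$ put

$$\varphi_j=\xi_1+\xi_2\alpha_j+\zeta\theta_j,\qquad\chi(\xi,\zeta)=\prod_j\mathbf E\,e^{\mathrm i\varphi_j(p_j-x_j)}.$$

Fourier inversion gives

$$\mathbf E\big[1_{\{p\in S(\beta,t)\}}e^{\mathrm i\zeta\theta\cdot(p-x)}\big]=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}\chi(\xi,\zeta)\,d\xi.\tag{8}$$

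Suppose that $\xi\notin\Omega$. Central coordinates have $|\zeta\theta_j|=o(1)$. By Lemma 2(b), at least $m/4$ of them have $\|\varphi_j\|\ge\gamma/2$. The corresponding factors of $\chi$ have squared modulus at most $1-\frac49(1-\cos(\gamma/2))$. For $\varepsilon$ small enough in terms of $\kappa$, it follows that

$$|\chi(\xi,\zeta)|\le e^{-2\varepsilon m}\le M^{-2}\qquad(\xi\notin\Omega).\tag{9}$$

Taking $\zeta=0$ in (8), we obtain $\Pr[p\in S(\beta,t)]\le\kappa^2/(\pi^2M)+M^{-2}\le1/M$.

Now let $\xi\in\Omega$. A factor with $|\theta_j|>2\ln m$ differs from $1$ by at most $2|\varphi_j|e^{-|\theta_j|}=O(m^{-2}\ln m)$. The product of these factors is $1+o(1)$. For all other indices $|\varphi_j|\le3\kappa$. Let $Q=\sum x_j(1-x_j)\varphi_j^2$, summed over the latter indices. This is a quadratic form in $(\xi,\zeta)$, and $0\le Q\le m$.

Taylor expansion gives $\chi=(1+o(1))\exp(-Q/2+O(\kappa)Q)$. Hence, with a constant $C_1$ independent of $\kappa$,

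$$|\chi-e^{-Q/2}|\le C_1\kappa\, e^{-Q/4}.\tag{10}$$

Let $\nu$ be the measure $\sin(R|\zeta|)\,d\xi\,d\zeta$ on $\Omega\times[-\pi/R,\pi/R]$. Its mass is $16\kappa^2/(MR)$. Put $\nu_1=\nu(Q\le1)$. For $z\ge1$, contraction by $z^{-1/2}$ maps $\{Q\le z\}$ into $\{Q\le1\}$. By concavity of the sine, it reduces the density by a factor of at most $z^{1/2}$. Thus $\nu(Q\le z)\le z^2\nu_1$, and consequently

$$\nu_1\ge\frac{16\kappa^2}{MRm^2},\qquad\int e^{-Q/4}d\nu\le\nu_1\sum_{z=1}^\infty z^2e^{-(z-1)/4}.$$

Also $\int e^{-Q/2}d\nu\ge e^{-1/2}\nu_1$. By (10), a small absolute $\kappa$ therefore ensures $\operatorname{Re}\int\chi\,d\nu\ge\nu_1/2$.

Finally, the function

$$\frac R4\int_{-\pi/R}^{\pi/R}\sin(R|\zeta|)\,e^{\mathrm i\zeta z}d\zeta=\frac{1+\cos(\pi z/R)}{2(1-z^2/R^2)}$$

is at most $1$ everywhere and is nonpositive for $|z|>R$. Integrate (8) against $\frac R4\sin(R|\zeta|)$ and use (9). The second probability is then at least

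$$\frac R{16\pi^2}\cdot\frac{\nu_1}2-M^{-2}\ge\frac{\kappa^2}{2\pi^2Mm^2}-M^{-2}\ge\frac1{Mm^3}.\qquad■$$

For $c\in\mathbf R^m$ define

$$\mu(\beta,t,h)=\min\{c\cdot x:\ x\in\Pi(\beta,t),\ H(x)\ge h\}.$$

**Lemma 4** *For every $c$, every admissible $(\beta,t)$ and every $h\in[h_-,h_+-R]$,*

$$|\{p\in S(\beta,t):c\cdot p<\mu(\beta,t,h)\}|\le e^h/M,\tag{11}$$

$$|\{p\in S(\beta,t):c\cdot p\le\mu(\beta,t,h+R)\}|\ge e^{h-R}/(Mm^3).\tag{12}$$

**Proof.** Since $\mu$ is continuous in $c$ and $S(\beta,t)$ is finite, both inequalities pass to limits in $c$. We may thus assume that $c$ has a unique minimizer on $\Pi=\Pi(\beta,t)$. This is a vertex, with at most two fractional coordinates.

For $\lambda\ge0$ let $x(\lambda)$ maximize $H(x)-\lambda c\cdot x$ on $\Pi$. It is unique and continuous in $\lambda$. It lies in $(0,1)^m$, because $\Pi$ meets the open cube and $H$ has infinite inward slope at the boundary. Its entropy exceeds $h_+$ at $\lambda=0$, and has a limit at most $2\ln2$ as $\lambda\to\infty$.

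Choose $\lambda>0$ such that $x=x(\lambda)$ has entropy $h$. With $\theta$ as in Lemma 3, optimality gives

$$\theta\cdot(x'-x)=\lambda c\cdot(x'-x)\qquad(x'\in\Pi).$$

By concavity, $H(x')\le h+\lambda c\cdot(x'-x)$. Therefore

$$\mu(\beta,t,h)=c\cdot x,\qquad\mu(\beta,t,h+R)\ge c\cdot x+R/\lambda.$$

Under the distribution of Lemma 3, a point $p$ has probability $\exp(-h-\theta\cdot(p-x))$. Each point counted in (11) has probability at least $e^{-h}$, which proves (11). Each $p\in S(\beta,t)$ with $|\theta\cdot(p-x)|\le R$ is counted in (12) and has probability at most $e^{R-h}$, which proves (12). ■

Fix an integer $b\in[m,5m]$. Draw $d_1,\dots,d_q$ independently and uniformly from $\{1,\dots,m\}$, and put

$$\Lambda_i=m^{3(q-i)},\qquad\tau_i=-\sum_{l\le i}d_l\Lambda_l,\qquad h_i=h_-+4iR.$$

We have $h_{q+1}\le h_+$. For $0\le\beta\le m$ and $l>i$,

$$|\tau_i|(\beta+b)\le M,\qquad0<(\tau_i-\tau_l)(\beta+b)\le12m^2\Lambda_{i+1}<\Lambda_i/2.\tag{13}$$

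The *slices of level $i$* are the sets $S(\beta,\tau_i(\beta+b))$ with integer $\beta$ satisfying $|\beta-m/2|\le q-i$. Their parameters are admissible. Form $P_i$ by keeping each point of these slices independently with probability $Me^{-h_i}/m^3$.

**Lemma 5** *The set $P_q$ is nonempty with probability at least $1-e^{-m}$. Moreover, fix $i<q$, $c\in\mathbf R^m$ and $d_1,\dots,d_{i-1}$. With conditional probability at least $1-3/m$, some $p\in P_i$ satisfies $c\cdot p\le c\cdot p'$ for all $p'\in P_{i+1}\cup\dots\cup P_q$.*

**Proof.** Apply (12) with $h=h_i+2R$ to a slice of level $i$. The expected number of counted points kept in $P_i$ is at least $e^R/m^6\ge m$. So at least one is kept with probability at least $1-e^{-m}$. For $i=q$ this proves the first assertion.

For each of the $m$ possible values $\tau$ of $\tau_i$ put

$$\mu^*(\tau)=\min_{|\beta-m/2|\le q-i}\mu\big(\beta,\tau(\beta+b),h_{i+1}-R\big).$$

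Call $\tau$ *bad* if there are an integer $\beta$ with $|\beta-m/2|\le q-i-1$, a number $z\in[0,\Lambda_i/2)$ and a point $x\in\Pi(\beta,\tau(\beta+b)-z)$ such that

$$H(x)\ge h_{i+1},\qquad c\cdot x<\mu^*(\tau).$$

We claim that at most one value is bad. Let $\tau,\tau'$ be bad, with witnesses $x,x'$. At least $0.9m$ coordinates are central for both witnesses. Take $u,v$ as in (7), supported on these coordinates, and put

$$x^\pm=x\pm(u+\tau v)+zv.$$

Only central coordinates change, each by at most $30/m$. Hence

$$x^\pm\in\Pi(\beta\pm1,\tau(\beta\pm1+b)),\qquad H(x^\pm)\ge H(x)-30\ln3\ge h_{i+1}-R.$$

It follows that $c\cdot x^\pm>c\cdot x$ for both signs, that is, $|c\cdot u+\tau\,c\cdot v|<z\,c\cdot v$. Thus $c\cdot v>0$ and

$$\Big|\tau+\frac{c\cdot u}{c\cdot v}\Big|<\frac{\Lambda_i}2.$$

The same holds for $\tau'$, with the same $u$ and $v$. Distinct possible values differ by at least $\Lambda_i$, so $\tau=\tau'$.

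Now fix all the $d_l$ so that $\tau_i$ is not bad. By (13), every slice of a level $l>i$ satisfies $\mu(\beta,\tau_l(\beta+b),h_l)\ge\mu^*(\tau_i)$. By (11), the expected number of points in $P_{i+1}\cup\dots\cup P_q$ with value below $\mu^*(\tau_i)$ is at most $q(2q+1)/m^3\le1/m$. By the first paragraph, $P_i$ contains a point of value at most $\mu^*(\tau_i)$, except with probability $e^{-m}$. The three failure probabilities sum to at most $3/m$. ■

### 3.2. Clusters of nearly equal solutions

Choose $z\in\{0,1\}^m$ uniformly. Independently, form a graph $\Gamma$ on $\{1,\dots,m\}$ by including each edge independently with probability $1/(100m)$. The *cluster* of $(z,\Gamma)$ consists of all vectors obtained from $z$ by flipping the coordinates covered by a matching of $\Gamma$, possibly empty.

In this subsection we assume the hypotheses of Theorem 2 and put

$$\eta=\big\lceil\max\{\ln m,\ (6000\log_2k)^2/m\}\big\rceil.$$

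Then $q\eta/m=O(\gamma_0)$, so in particular $\eta\le10^{-7}m$.

The next lemma is the source of the square in (4). Asking a cluster for $k$ good points instead of one costs a factor of only $e^{O(\eta)}$ in probability.

**Lemma 6** *There is an absolute constant $\varepsilon_1>0$ with the following property. Let $c\in\mathbf R^m$ and $t\in\mathbf R$. Suppose that a cluster contains a point $y$ with $c\cdot y\le t$ with probability at least $p_0$, where $p_0e^{-3\eta}\ge4e^{-\varepsilon_1m}$. Then it contains $k$ such points with probability at least $p_0e^{-3\eta}/4$.*

**Proof.** The distribution of a cluster is invariant under permuting and complementing coordinates. After adjusting $t$, we may assume $c_1\ge\dots\ge c_m\ge0$. Put $\sigma=c_{m/2}$, and let $L$ be the minimum of $c\cdot y$ on the cluster.

Split the last $m/2$ indices into consecutive couples. Call a couple *mixed* if $z$ takes both values on it. By Chernoff bounds, the following hold except with probability $e^{-\varepsilon_1m}$:

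- $\Gamma$ has at most $m/100$ edges;
- at least $m/5$ of the first $m/2$ coordinates of $z$ equal $1$;
- at least $m/10$ couples are mixed.

*Lowering the minimum.* Fix $\Gamma$. If the three conditions hold, at least $m/6$ isolated vertices $j\le m/2$ have $z_j=1$. Changing any $\eta$ of these coordinates to $0$ lowers $L$ by at least $\eta\sigma$. Each resulting vector arises from at most $\binom m\eta$ vectors $z$. Since $\binom{\lceil m/6\rceil}\eta/\binom m\eta\ge(6e)^{-\eta}\ge e^{-3\eta}$, double counting and averaging over $\Gamma$ give

$$\Pr[L\le t-\eta\sigma]\ge e^{-3\eta}(p_0-e^{-\varepsilon_1m}).\tag{14}$$

*Producing many points.* Call a pair of indices *negative* if flipping it strictly decreases $c\cdot z$. Reveal $z$ and the negative edges of $\Gamma$. These determine $L$ and a matching of negative edges attaining it. All other edges remain independent.

Except with probability $e^{-\varepsilon_1m}$, there are at least $m/10-m/50\ge m/13$ mixed couples untouched by this matching. Condition on revealed data with this property. Put $\ell=\lceil100\sqrt{\eta m}\rceil$. Taking the untouched mixed couples in order, form $G=\lfloor m/(26\ell)\rfloor\ge m/(52\ell)$ groups of $2\ell$ couples each. The *spread* of a group is the difference between its largest and smallest $c_j$. The spreads sum to at most $\sigma$.

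In each group consider the $\ell$ indices with $z_j=0$ in its first $\ell$ couples, and the $\ell$ indices with $z_j=1$ in its last $\ell$ couples. Flipping one index of each kind changes the value by an amount between zero and the spread. In particular, no edge between the two kinds has been revealed.

Match indices of the first kind greedily to indices of the second kind. Until $\eta\le\ell/2$ edges have been found, each attempt succeeds with probability at least $1-e^{-\ell/(200m)}\ge\ell/(400m)$. There are $\ell$ attempts, and $\ell^2/(400m)\ge25\eta$. By a Chernoff bound, we fail to find $\eta$ edges with probability at most $e^{-2\eta}\le m^{-2}$. So all groups succeed with probability at least $1/2$.

In that case any subset of the $G\eta$ edges found can be added to the optimal matching. Each resulting point has value at most $L+\eta\sigma$, and their number is

$$2^{G\eta}\ge2^{\sqrt{\eta m}/6000}\ge k.$$

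By (14), the required probability is at least $\frac12(p_0e^{-3\eta}-2e^{-\varepsilon_1m})\ge p_0e^{-3\eta}/4$. ■

Let $K=\lceil e^{6\eta}\rceil$, and let $Y_i$ be the union of $K^{q-i}$ clusters. All clusters are independent of each other and of the choices in Section 3.1.

**Lemma 7** *Fix $i<q$ and $c\in\mathbf R^m$. With probability at least $1-3/m$, the set $Y_i$ contains $k$ points $y$ such that $c\cdot y\le c\cdot y'$ for all $y'\in Y_{i+1}\cup\dots\cup Y_q$.*

**Proof.** Put $p_0=1/(mK^{q-i-1})$. Let $t$ be the least number such that the minimum $L$ of a cluster satisfies $\Pr[L\le t]\ge p_0$. There are at most $2K^{q-i-1}$ clusters in later levels. With probability at least $1-2/m$, none has a point of value below $t$.

For small $\gamma_0$ we have $p_0e^{-3\eta}\ge e^{-7q\eta}\ge4e^{-\varepsilon_1m}$. By Lemma 6, the probability that no cluster of $Y_i$ has $k$ points of value at most $t$ is at most

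$$\exp(-K^{q-i}p_0e^{-3\eta}/4)\le\exp(-m^2/4)\le1/m.\qquad■$$

### 3.3. The example

Let $E$ contain $m$ pairs $\{e_j^0,e_j^1\}$ and $m$ triples $\{f_j,f_j^0,f_j^1\}$, with weights

$$c^o(e_j^0)=c^o(f_j)=1,\qquad c^o(e_j^1)=\frac32+\frac{\alpha_j}{4M},\qquad c^o(f_j^0)=c^o(f_j^1)=\frac32.$$

The remaining $n-5m$ elements have weight $1$ and belong to no solution. For $p,y\in\{0,1\}^m$ put

$$F^o=\{e_j^0,f_j:1\le j\le m\},\qquad F(p,y)=\{e_j^{p_j},f_j^{y_j}:1\le j\le m\}.$$

*Level $i$* consists of the sets $F(p,y)$ with $p\in P_i$ and $y\in Y_i$. Let $\mathcal F_i$ consist of $F^o$ and levels $1,\dots,i$, and let $\mathcal F=\mathcal F_q$. The solution $F^o$ is uniquely optimal. The instance is standard, with common denominator $20M$, and only $\mathcal F$ is random.

For $F=F(p,y)$ put $\beta=\mathbf 1\cdot p$ and $D=\beta+m$. Then $|F|=W=2m$, $|F\otimes F^o|=2D$, and

$$w(F)-W=\frac D2+\frac{\alpha\cdot p}{4M},\qquad w(F\otimes F^o)=2D+w(F)-W.$$

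Let $a_F$ and $s_F$ be the fractions in (1) and (2) for $X=E$, $\delta=1/5$ and $\varrho=1/4$. Substitution gives

$$\frac1{1+a_F}=1+\frac{\alpha\cdot p}{2M(\beta+5m)},\qquad\frac1{1+s_F}=1+\frac{\alpha\cdot p}{2M(\beta+4m)}.$$

On level $i$ we have $\alpha\cdot p=\tau_i(\beta+b)$, and $0>\tau_1>\dots>\tau_q$. Put $\psi=\tau_q/(4M)\in[-1/4,0)$, and choose $b$ according to the target. If $P_q\ne\emptyset$, the target has the following value.

| Target | $b$ | Value |
|---|---|---|
| $r^a(F^o,E)$ | $m$ | $(1+2\psi)/(5+2\psi)$ |
| $r^s(F^o,E)$ | $m$ | $(1+2\psi)/4$ |
| $a(F^o,E,1/5)$ | $5m$ | $1/(1+2\psi)-1$ |
| $s(F^o,E,1/4)$ | $4m$ | $1/(1+2\psi)-1$ |

Each expression has derivative of absolute value at least $1/4$ on $[-1/4,0]$. Hence different values of $\tau_q$ give targets differing by at least $1/(16M)>2n^{-3q}$.

**Proof of Theorem 2.** Fix the random choices of the method, and assume that it makes exactly $q-1$ calls. Lexicographic tie-breaking amounts to a small perturbation of the submitted vector, independent of $\mathcal F$. We may therefore assume that in each call distinct subsets have distinct weights.

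Consider an auxiliary run in which call $i$ is answered from $\mathcal F_i$ instead of $\mathcal F$. The vector submitted in call $i$ depends only on levels $1,\dots,i-1$. Condition on these levels and on $d_1,\dots,d_{i-1}$. The submitted weight of $F(p,y)$ has the form $\mathrm{const}+c'\cdot p+c''\cdot y$.

Apply Lemma 5 to $c'$ and Lemma 7 to $c''$. With probability at least $1-6/m$, level $i$ contains $k$ solutions, none heavier than any solution of a later level. In that case $\mathcal F_i$ and $\mathcal F$ have the same $k$ best solutions. Thus the auxiliary run coincides with the true run with probability at least $1-6q/m$.

Given the first $q-1$ levels and $d_1,\dots,d_{q-1}$, the output of the auxiliary run is fixed, while $d_q$ is uniform. The output is within $n^{-3q}$ of the tabulated value for at most one $d_q$. The true run therefore succeeds with probability at most

$$\frac1m+\frac{6q}m+e^{-m}<\frac13.$$

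Averaging over the random choices of the method, and then fixing $\mathcal F$, completes the proof. ■

**Proof of Theorem 3.** Keep the random sets $P_i$, whose construction does not involve $k$. Since the method is deterministic, the sets $Y_i$ may be defined during the auxiliary run.

When call $i$ is made, let $Y_i$ consist of the $k$ best points for $c''$ in $\{0,1\}^m\setminus(Y_1\cup\dots\cup Y_{i-1})$. Let $Y_q$ contain all points left at the end. This is possible, and $Y_q\ne\emptyset$, because $qk\le2^m$.

The conclusion of Lemma 7 now holds with certainty for each submitted vector, and call $i$ depends only on $P_1,\dots,P_{i-1}$. The preceding proof shows that the error exceeds $n^{-3q}$ with positive probability, and hence on some instance. ■

The method of Theorem 1 may be stopped after three times its bound on the expected number of calls. Also, at least one call is always needed, since the target depends on $\mathcal F$. Together with Proposition 1 and Theorems 2 and 3, this gives the result announced in the Introduction.

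**Corollary 1** *Consider standard instances with $n$ sufficiently large, and any one of the four quantities.*

*For $2\le k\le2^n$, the least worst-case number of calls with which a randomized method computes it exactly with probability at least $2/3$ is*

$$\Theta\Big(\min\Big\{\frac n{\log n},\ \Big(\frac n{\log k}\Big)^2\Big\}\Big).$$

*For deterministic methods and $1\le k\le2^{n/6}$, the least number is $\Theta(n/\log n)$.*

## 4. Conclusions

On standard instances, Corollary 1 determines up to a constant factor what a list of $k$-best solutions is worth. For a budget of $q$ calls, with $q$ at most a small constant times $n/\log n$, the list length needed by a randomized method is $k=2^{\Theta(n/\sqrt q)}$. Randomization is essential here: for $k=\lfloor2^{n/6}\rfloor$ it reduces the number of calls from order $n/\log n$ to a constant.

The lower bounds also limit envelopes such as those of Libura (2000). Under the assumptions of Theorem 3, any valid upper and lower bounds obtained deterministically from fewer than $q$ lists differ by more than $n^{-3q}$ on some instance. Our hard instances have solutions of equal cardinality, so the lower bounds do not depend on whether negative weights may be submitted.

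These results count calls rather than running time. The method of Theorem 1 uses real random numbers, may submit negative weights, and gains only from very long lists. Its role is to show that the lower bound is tight. The hard feasible sets are not given by a short description, so they imply no lower bound for a particular problem such as the traveling salesman problem.

For the two functions, Theorem 1 allows every subset $X$ and arbitrary positive weights. We leave open whether the bound $O((n/\log k)^2)$ also holds for the radii with arbitrary $X$, or for the accuracy radius with weights of widely different sizes.
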